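# On the Confirmability of the Anchor Words Assumption: Deciding Identification in Topic Models Is ∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Topic models are commonly identified by assuming that each topic has an *anchor word*. Freyaldenhoven, Ke, Li and Montiel Olea showed that data can refute this assumption. We ask whether data can confirm it. In a full-rank model with anchor words and a known number of topics $K$, confirmation to every tolerance is possible exactly when the population term-document matrix has a unique nonnegative factorization. Our main theorem shows that, when $K$ is part of the input, deciding this is complete for the universal theory of the reals. It remains so when the anchor word factorization is given, every word is an anchor word, and each document has boundedly many topics. Within a class of such sparse models, we draw two statistical conclusions. First, the worst-case document length needed for confirmation at a fixed tolerance is $2^{2^{\Theta(K)}}$. Second, there is a family of models for which $O(\log K)$ words per document suffice, yet no valid polynomial-time test has nontrivial power throughout the family with documents of polynomial length, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The construction also determines the complexity of exact nonnegative matrix factorization and of recognizing prime nonnegative matrices.

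JEL codes: C12, C38, C55

KEYWORDS: Anchor Words, Identification, Nonnegative Matrix Factorization, Hypothesis Testing, Existential Theory of the Reals.

## 1 Introduction

A topic model writes the $V\times D$ matrix $P$ of word probabilities in a corpus as a product $AW$. The $K$ columns of $A$ are the topics, and the columns of $W$ are the topic shares of the documents. Different pairs $(A,W)$ can have the same product, so interpreting the topics usually takes a further assumption.

The best-known one is that each topic has an *anchor word*, which no other topic uses (Donoho & Stodden 2003, Arora, Ge & Moitra 2012). At most one factorization of $P$ has this property, and it can be found in polynomial time. Freyaldenhoven, Ke, Li & Montiel Olea (2023), henceforth FKLM, proved that the assumption restricts the data. A linear program decides whether *some* factorization of $P$ has anchor words, and this leads to a statistical test. They reject the assumption in one corpus of Federal Open Market Committee transcripts and do not reject it in another.

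This paper concerns the second outcome. A researcher who goes on to interpret the estimated topics needs to know that the assumption is true. For the data to establish this, *every* factorization of $P$ must have anchor words. In the language of Breusch (1986), FKLM show that the assumption is refutable, and we ask whether it is confirmable. This is also the question, raised by Koopmans & Reiersøl (1950), of whether identification can itself be tested.

We therefore exchange the two hypotheses and take as the null that the topics are at least $\delta$ away from having anchor words. Proposition 1 is an elementary starting point. At a model with anchor words, this null can be rejected consistently for every $\delta>0$ if and only if the model is *identified*, meaning that $P$ has no second factorization.

Our main result (Theorem 1) shows that deciding whether a model with anchor words is identified is $\forall\mathbb R$-complete. In other words, it is as hard as deciding that an arbitrary system of polynomial equations has no real solution. Replacing "some" by "every" turns the linear program of FKLM into this problem. The hardness holds for models that look very favorable, which we call *sparse*: all words are anchor words, each document has boundedly many topics, and all shares are fractions with bounded denominators.

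Our second result (Theorem 2) finds how much text confirmation requires when computing time is unlimited. For identified sparse models with at most $K$ topics and $\delta=1/6$, the worst-case document length is $2^{2^{\Theta(K)}}$. The lower bound applies to every valid test, although the matrices $W$ involved have condition numbers polynomial in $K$.

Our third result (Theorem 3) shows that computation is a separate obstacle. There is a family of identified sparse models at which one valid test confirms the assumption with $O(\log K)$ words per document. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no valid polynomial-time test has power bounded away from its level throughout this family, for any polynomial document length.

The construction has two consequences outside statistics (Corollary 1). Deciding whether the nonnegative rank of a matrix equals its rank, which Vavasis (2010) proved NP-hard, is $\exists\mathbb R$-complete. Recognizing the prime nonnegative matrices, whose classification was begun by Richman & Schneider (1974), is $\forall\mathbb R$-complete.

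These are worst-case statements with growing $K$. They rule out a general feasible method of confirmation. They do not say that a particular corpus is difficult.

Section 2 sets up the model and the hypothesis. Section 3 states the results and compares them with earlier work. Section 4 concludes, and Appendix A contains the proofs.

## 2 Model

### 2.1 Notation

The parameter space $\Theta$ consists of pairs of column-stochastic matrices $A\in\mathbb R^{V\times K}$ and $W\in\mathbb R^{K\times D}$, both of rank $K$, such that $A$ has no zero row. The number $K$ is known. A *factorization* of $P$ is a pair in $\Theta$ with product $P$. The matrix $A$ has *anchor words* if for each $k$ some row of $A$ is nonzero only in column $k$.

We write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. Its *support* is the set of positions of its nonzero entries. Its *nonnegative rank* is the least inner dimension of a product of two nonnegative matrices that equals it. A square nonnegative matrix is *monomial* if each row and each column has exactly one nonzero entry. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

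**Definition 1.** *A model $(A,W)\in\Theta$ is identified if every factorization of $AW$ arises from $(A,W)$ by relabeling the topics.*

The competing factorizations in this definition are not required to have anchor words.

### 2.2 Statistical model

As in FKLM, the columns of the observed count matrix $Y$ are independent, with

$$Y_{\bullet d}\sim\text{Multinomial}(N_d,\,AW_{\bullet d}).\tag{1}$$

Let $N_{\min}=\min_dN_d$, and let $\widehat P$ have columns $Y_{\bullet d}/N_d$.

### 2.3 The failure of anchor words as a statistical hypothesis

Define the *leakage* of $A$ by

$$\operatorname{leak}(A)\equiv\min_{v_1,\dots,v_K\text{ distinct}}\ \max_k\ \sum_{l\ne k}a_{v_lk}.$$

After the best choice of one candidate anchor per topic, this is the largest probability that a topic gives to the candidates of the other topics. It is continuous in $A$. On $\Theta$ it vanishes exactly when $A$ has anchor words. For $\delta>0$, consider

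$$\mathbf H(\delta):\quad (A,W)\in\Theta\ \text{ and }\ \operatorname{leak}(A)\geqslant\delta .\tag{2}$$

Rejecting $\mathbf H(\delta)$ confirms the anchor words assumption up to tolerance $\delta$. A tolerance is needed because matrices with anchor words are limits of matrices without them. A test is *valid* if it rejects with probability at most $\alpha$ at every point of (2).

Define the *margin*

$$g_\delta(P)\equiv\min\{\|A'W'-P\|_{\max}:\ A',W'\text{ column-stochastic},\ \operatorname{leak}(A')\geqslant\delta\},$$

where $A'$ is $V\times K$ and $W'$ is $K\times D$. The feasible set is compact, and we put $g_\delta=\infty$ if it is empty. Let $\phi_\delta$ be the test that rejects when

$$g_\delta(\widehat P)>\epsilon_N\equiv\sqrt{\frac{\log(2VD/\alpha)}{2N_{\min}}}.\tag{3}$$

Call a nonnegative $K\times D$ matrix $Q$ of rank $K$ *left-prime* if $B$ is monomial whenever $Q=BZ$ with $B\in\mathbb R_+^{K\times K}$ and $Z\in\mathbb R_+^{K\times D}$. Rescaling the columns of $Q$ does not affect this property.

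**Lemma 1.** *Let $(A,W)\in\Theta$ have anchor words. The factorizations of $AW$ are the pairs $(AB,W')$ such that $B$ and $W'$ are column-stochastic and $W=BW'$. The matrix $AB$ has anchor words only if $B$ is a permutation. The model is identified if and only if $W$ is left-prime.*

*Proof.* If $A'W'=AW$, then $A'$ and $A$ have the same column space. Hence $A'=AB$ and $W=BW'$ for an invertible $B$. The anchor rows of $A$ show that $B\geqslant0$, and $\mathbf 1^\top B=\mathbf 1^\top AB=\mathbf 1^\top$. Conversely, every such pair is a factorization. If $AB$ has anchor words, the same argument gives $B^{-1}\geqslant0$, so $B$ is a permutation. Finally, in any nonnegative product $W=BZ$ the matrix $B$ is invertible. We can therefore rescale its columns to sum to one, and the corresponding rescaling of $Z$ is column-stochastic. ∎

**Proposition 1.**

*(a) The test $\phi_\delta$ is valid. If $g_\delta(P)>0$, its power at $P$ tends to one as $N_{\min}\to\infty$, and is at least $1-\alpha$ when $N_{\min}>2\log(2VD/\alpha)/g_\delta(P)^2$.*

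*(b) Let $(A,W)\in\Theta$ have anchor words. If the model is identified, then $g_\delta(AW)>0$ for every $\delta>0$. Otherwise there is a $\delta>0$ such that every valid test of $\mathbf H(\delta)$ has power at most $\alpha$ at $(A,W)$, for all document lengths.*

*Proof.* Hoeffding's inequality and a union bound give $\|\widehat P-P\|_{\max}\leqslant\epsilon_N$ with probability at least $1-\alpha$. Part (a) follows because $g_\delta$ is 1-Lipschitz and vanishes under the null.

If $g_\delta(AW)=0$, a minimizer is a factorization with positive leakage, so the model is not identified. If the model is not identified, Lemma 1 gives a factorization with leakage $\delta>0$. It belongs to $\mathbf H(\delta)$ and induces the same distribution of $Y$. ∎

The last step is the usual observational equivalence argument; compare Proposition 1 of FKLM and Canay, Santos & Shaikh (2013).

## 3 Main Theoretical Results

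### 3.1 When is an anchor word factorization the only one?

Lemma 1 has a geometric reading. The documents are points in the simplex whose vertices are the anchor topics. The model is identified when no smaller simplex inside this one contains all of them.

For example, let $K=3$ and put one document at the midpoint of each side of the triangle. No small movement of the vertices into the triangle keeps all three documents covered. The three midpoints nevertheless form a second solution. Our construction uses a long cycle with the same all-or-nothing behavior, and makes the distant solution exist exactly when a given polynomial system is solvable.

**Definition 2.** *A model is $s$-sparse if $2<K<D$, $V=2K$,*

$$A=\frac12\begin{bmatrix}\mathbb I_K\\ \mathbb I_K\end{bmatrix},$$

*and $W$ is obtained by normalizing the columns of a nonnegative integer matrix of rank $K$ whose row sums and column sums are at most $s$.*

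In such a model each document has at most $s$ topics, each positive share is at least $1/s$, and $D\leqslant sK$. Also $2<K<\min\{V,D\}$, the range of dimensions that FKLM single out for testing. Appendix A.1 produces an absolute constant $s$, and from now on *sparse* refers to that value.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of systems of polynomial equations and inequalities with integer coefficients. Their complements form $\forall\mathbb R$. It is known that $\mathrm{coNP}\subseteq\forall\mathbb R\subseteq\mathrm{PSPACE}$.

**Theorem 1.** *The following problem is $\forall\mathbb R$-complete: given a rational model $(A,W)\in\Theta$ with anchor words, of arbitrary dimensions, decide whether it is identified. It remains $\forall\mathbb R$-hard for sparse models that are promised either to be identified or to admit a factorization with leakage at least $1/6$.*

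*Proof.* See Appendix A.1. ∎

A square nonnegative matrix is *prime* if it is not monomial and is not a product of two non-monomial nonnegative matrices of the same size.

**Corollary 1.** *For rational nonnegative matrices:*

*(a) deciding whether the nonnegative rank equals the rank is $\exists\mathbb R$-complete;*

*(b) deciding primality is $\forall\mathbb R$-complete, even for invertible matrices.*

*Proof.* See Appendix A.1. ∎

**Remark 1.** By Lemma 1, identification depends only on $W$. The hardness of deciding it therefore persists if $A$ is replaced by any other term-topic matrix with anchor words. The growth of $K$ is essential. For fixed $K$, the unknowns $B$ and $B^{-1}$ have a fixed number of entries, and standard decision procedures over the reals run in polynomial time.

**Remark 2.** Many necessary conditions and many sufficient conditions for uniqueness are known; see Laurberg et al. (2008), Huang, Sidiropoulos & Swami (2014) and Krone & Kubjas (2021). By Theorem 1, a condition that is both necessary and sufficient cannot have polynomial-size certificates checkable in polynomial time, unless $\mathrm{NP}=\mathrm{coNP}$. This is so even in the presence of anchor words.

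**Remark 3.** Ke, Montiel Olea & Nesbit (2024) report the range of a functional over all nonnegative factorizations. Consider $\min_k\sum_va_{vk}^2$, the smallest Herfindahl index of a topic. In our construction, the lower end of its range is $1/2$ when the model is identified and at most $1/4$ otherwise. Computing this endpoint to within $1/10$ is thus $\exists\mathbb R$-hard.

**Remark 4.** The problem is easy when no document has more than two topics. Delete repeated documents, and let $n_e$ count those whose support is the pair of topics $e$. For a set $S$ of topics, put $f(S)=\sum_e\min\{n_e,|e\cap S|\}$. A model with anchor words is then identified if and only if $f(S)>|S|$ for every nonempty set $S$ of topics none of which has a single-topic document.

To see this, suppose that $W=BW'$ as in Lemma 1, with $B$ not a permutation. Let $S$ index the unit vectors that are not columns of $B$. This set is nonempty and its topics have no single-topic documents. Covering the documents on $e$ takes at least $\min\{n_e,|e\cap S|\}$ columns with support $e$, so $f(S)\leqslant|S|$.

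Conversely, suppose that such a set has $f(S)\leqslant|S|$. Take the unit vectors outside $S$ and, on each $e$ with $n_e>0$, the document nearest to each endpoint in $S$. These at most $K$ vectors generate all documents. Since $W$ has rank $K$, they form a second factorization. The function $f(S)-|S|$ is submodular, so the condition can be checked in polynomial time.

**Relation to earlier work.** Shitov (2016) proved a universality theorem for nonnegative factorizations and deduced that nonnegative rank is $\exists\mathbb R$-complete. Dobbins, Holmsen & Miltzow (2019) proved a counterpart for nested polytopes. Shitov's theorem also makes uniqueness hard for unrestricted factorizations. Those results allow the inner dimension to exceed the rank, which the topic model excludes. For the full-rank problem, the hardness result known to us is that of Vavasis (2010). Matrices with anchor words are the principal case in which factorization is easy (Arora, Ge, Kannan & Moitra 2012), and Theorem 1 shows that uniqueness keeps its full difficulty there.

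The primality of cyclic matrices, which underlies our cycle, goes back to Richman & Schneider (1974). Picci, van den Hof & van Schuppen (1998) classify further families of primes. Bausch & Cubitt (2016) study the different problem of finding stochastic roots.

### 3.2 How much text does confirmation require?

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) At every identified sparse model with $K$ topics, $\phi_{1/6}$ has power at least $1-\alpha$ whenever $N_{\min}\geqslant2^{2^{CK}}\log(2/\alpha)$.*

*(b) For every sufficiently large $k$, there is an identified sparse model with at most $k$ topics at which every valid test of $\mathbf H(1/6)$ has power at most*

$$\alpha+2^{-2^{ck}}\sum_{d=1}^DN_d .$$

*Proof.* See Appendix A.2. ∎

**Remark 5.** Poor conditioning does not explain part (b). The matrices $W$ in our construction have smallest singular value at least $cK^{-3/2}$, as we verify after Lemma 4. The cause is a very different set of topics that reproduces $P$ up to a doubly exponentially small error.

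### 3.3 Can a confirming test be computed?

We now remove the statistical difficulty by keeping only models with a constant margin. Let $\mathcal G(c_0)$ be the set of identified sparse models with $g_{1/6}(AW)\geqslant c_0$.

**Theorem 3.** *There are absolute constants $c_0,C>0$ such that, for every fixed $\alpha\in(0,1/2)$:*

*(a) The test $\phi_{1/6}$ has power at least $1-\alpha$ throughout $\mathcal G(c_0)$ whenever $N_{\min}\geqslant C\log(K/\alpha)$.*

*(b) Fix an integer $b\geqslant1$ and a constant $\beta>0$, and let every document have $K^b$ words. Suppose that a randomized polynomial-time test of $\mathbf H(1/6)$ is valid and has power at least $\alpha+\beta$ at all models in $\mathcal G(c_0)$ with sufficiently large $K$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* See Appendix A.3. ∎

## 4 Conclusion

Whether a topic model is compatible with anchor words is decided by a linear program. Whether its word probabilities force it to have anchor words is $\forall\mathbb R$-complete. In the worst case, confirming the assumption takes doubly exponentially long documents. It also remains computationally hard on models for which short documents would be enough.

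Some questions remain open. We have not optimized the number of topics per document. Two is easy, and we do not know the smallest number that is hard. It would also be useful to find broad classes of topic shares on which an efficient test, valid on all of $\mathbf H(\delta)$, has good power. Theorem 3 shows that sparsity and a constant margin do not suffice.

## A Main Appendix

### A.1 Proof of Theorem 1

Lemma 2 encodes a polynomial system in a full-rank factorization problem. Lemma 3 adds one trivial solution to any such problem. Lemma 4 turns that trivial solution into the anchor word factorization of a topic model.

For a variable $u\in[0,1]$ write $\bar u=1-u$, and call $u$ and $\bar u$ its *literals*. A *system* is a finite list of inequalities, in variables ranging over $[0,1]$, of the form

$$\text{sum of terms}\leqslant h .$$

Each term is a literal or a product of two literals, and terms may be repeated. The real number $h$ lies between zero and the number of terms. Each inequality has at most eight terms, and each variable occurs in at most eight inequalities. An *$\eta$-solution* satisfies every inequality with $h+\eta$ in place of $h$. The *size* of a system is the number of its variables and inequalities.

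**Lemma 2.** *To each system $\Sigma$ one can associate a nonnegative matrix $M$, of some rank $r$, with the following properties.*

*(a) The leading $r\times r$ block of $M$ is triangular with unit diagonal, and $M$ has more than $r$ columns. The rank and both dimensions are within constant factors of the size of $\Sigma$. All row and column sums are at most $C$.*

*(b) If the right-hand sides are integers, then $M$ is an integer matrix computable in polynomial time. Changing one right-hand side by $t$ changes the entries of $M$ by at most $C|t|$ in total.*

*(c) If $\Sigma$ has a solution, then $M$ has nonnegative rank $r$.*

*(d) Suppose that $M'$ has the same support as $M$, has nonnegative rank at most $r$, and satisfies $\|M'-M\|_{\max}\leqslant\eta\leqslant1/2$. Then $\Sigma$ has a $C\eta$-solution.*

*Proof.* STEP 1 (a bilinear system). For each variable $u_j$, introduce a copy $v_j$ and the inequalities $u_j+\bar v_j\leqslant1$ and $\bar u_j+v_j\leqslant1$. In each product, replace the first factor by the corresponding literal of the copy. Replace each linear term $\lambda\in\{u_j,\bar u_j\}$ by $v_j\lambda+\bar v_j\lambda$, and each linear term $\mu\in\{v_j,\bar v_j\}$ by $\mu u_j+\mu\bar u_j$.

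Every term is now a product $\mu\lambda$ of a $v$-literal and a $u$-literal. Solutions of $\Sigma$ extend to the new system. An $\eta$-solution of the new system has $|u_j-v_j|\leqslant\eta$, so it gives a $C\eta$-solution of $\Sigma$.

STEP 2 (a network). We build a directed graph with a top, a middle and a bottom layer.

- Each $v$-literal $\mu$ has a top node $[\mu]$, and each $u$-literal $\lambda$ has a bottom node $[\lambda]$.
- Each index $j$ has middle nodes $m_j$ and $m_j'$, with edges $m_j\to[u_j]$, $m_j\to[\bar u_j]$, $[v_j]\to m_j'$ and $[\bar v_j]\to m_j'$.
- Each inequality $q$ has a top node $q^+$ and a bottom node $q^-$.
- Each term $\mu\lambda$ of $q$ has its own middle node $k$, with edges $q^+\to k$, $[\mu]\to k$, $k\to q^-$ and $k\to[\lambda]$.

We mark some pairs of edges with a common tail, and some with a common head.

- The *tail pairs* are the two edges leaving each $m_j$, the two edges leaving each term node $k$, and each pair of edges of the form $\{[\mu]\to k,\ [\mu]\to m_j'\}$.
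- The *head pairs* are the two edges entering each $m_j'$, the two edges entering each term node $k$, and each pair of edges of the form $\{k\to[\lambda],\ m_j\to[\lambda]\}$.

Let $r$ be the number of nodes, ordered by layer, and let $E$ be the adjacency matrix. All degrees are at most an absolute constant $\Delta$. Let $H$ equal $E^2$, except that $H_{q^+q^-}$ is the right-hand side of $q$. Then $0\leqslant H\leqslant E^2$ entrywise.

A *splitting* is a pair of nonnegative matrices $a,x$, supported on the edges, such that

$$\begin{aligned}a+x&=E,& a_e+a_f&\leqslant1\quad\text{for tail pairs }\{e,f\},\\ ax&\leqslant H,& x_e+x_f&\leqslant1\quad\text{for head pairs }\{e,f\}.\end{aligned}\tag{4}$$

A solution of the bilinear system gives a splitting. Set

$$\begin{aligned}x(m_j\to[\lambda])=a(k\to[\lambda])=x(k\to q^-)&=\lambda,\\ a([\mu]\to m_j')=x([\mu]\to k)=a(q^+\to k)&=\mu,\end{aligned}$$

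and determine the other entries from $a+x=E$. Every pair constraint holds with equality, and $(ax)_{q^+q^-}$ is the left-hand side of $q$. The remaining entries of $ax$ are at most those of $E^2$.

Conversely, suppose that (4) holds up to errors $\eta$. Put

$$u_j=\min\{1,x(m_j\to[u_j])\},\qquad v_j=\min\{1,a([v_j]\to m_j')\}.$$

For a term node $k$ with term $\mu\lambda$, the pair constraints give, up to errors $C\eta$,

$$\begin{aligned}x(k\to q^-)&\geqslant a(k\to[\lambda])\geqslant x(m_j\to[\lambda])\geqslant\lambda,\\ a(q^+\to k)&\geqslant x([\mu]\to k)\geqslant a([\mu]\to m_i')\geqslant\mu .\end{aligned}$$

Here $\lambda$ is a literal of $u_j$ and $\mu$ is a literal of $v_i$. For a negated literal, the last inequality uses the pair at $m_j$ or at $m_i'$. The constraint on $(ax)_{q^+q^-}$ now shows that $(u,v)$ is a $C\eta$-solution.

STEP 3 (the matrix). Let $L=\mathbb I+E+H$. Since there are only three layers, $L^{-1}=\mathbb I-E-H+E^2$.

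Define $G$ with one row per node and one column per tail pair. The column of $\{i\to j,\ i\to j'\}$ has entry $1$ at $i$, $j$ and $j'$. It has entry $2$ at every other parent of $j$ or $j'$, entry $4\Delta$ at every grandparent of $j$ or $j'$, and zeros elsewhere.

Define $R$ with one row per head pair and one column per node. The row of $\{i\to j,\ i'\to j\}$ has entry $1$ at $i$, $i'$ and $j$. It has entry $2$ at every other child of $i$ or $i'$, entry $4\Delta$ at every grandchild of $i$ or $i'$, and zeros elsewhere.

Set

$$M=\begin{bmatrix}L&G\\R&RL^{-1}G\end{bmatrix}.$$

This matrix has rank $r$. Its entries are bounded, and a nonzero entry links nodes or pairs at bounded distance in a graph of bounded degree. It is also affine in $H$. This gives (a) and (b). Nonnegativity is checked in the next step.

STEP 4 (from a splitting to a factorization). Given a splitting, put $U_0=\mathbb I+a$ and $X_0=\mathbb I+x+(H-ax)$. Both are nonnegative, and $U_0X_0=L$. Therefore

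$$M=\begin{bmatrix}U_0\\RX_0^{-1}\end{bmatrix}\begin{bmatrix}X_0&U_0^{-1}G\end{bmatrix}.\tag{5}$$

Let $z$ be the column of $U_0^{-1}G$ for the tail pair $\gamma=\{i\to j,\ i\to j'\}$. We solve $z_p=G_{p\gamma}-\sum_{p'}a_{pp'}z_{p'}$ from the bottom layer upward.

- In the layer of $j$ and below it, $z$ is the indicator of $\{j,j'\}$.
- One layer higher, $z_i=1-a_{ij}-a_{ij'}\in[0,1]$. The other parents have values in $[0,2]$, and the remaining nodes have value zero.
- Two layers higher, each grandparent has value at least $4\Delta-2\Delta$, and the remaining nodes have value zero.

Thus $U_0^{-1}G\geqslant0$. The rows of $RX_0^{-1}$ are computed in the same way, from the top layer downward, using the head pair constraints. At a grandchild we must also subtract two entries of $H-ax$. Each is at most $\Delta$, so the value is at least $4\Delta-2\Delta-2\Delta=0$. These entries vanish at nodes that are not grandchildren. Both factors in (5) are therefore nonnegative, which proves (c).

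If $H$ is replaced by $E^2$, then $a=x=E/2$ is a splitting, and (5) shows that the lower right block of $M$ is nonnegative. Restoring $H$ adds $R(E^2-H)G\geqslant0$ to that block. Hence $M\geqslant0$, whether or not $\Sigma$ is solvable.

STEP 5 (from a factorization to a splitting). Let $M'=UX$ be as in (d), with nonnegative factors and inner dimension $r$. A rank-one summand of $UX$ cannot be positive at two diagonal positions $(i,i)$ and $(j,j)$ of the leading block. It would then be positive at both $(i,j)$ and $(j,i)$, although the block is triangular. There are $r$ summands and $r$ positive diagonal entries, so they correspond one to one.

Relabel and rescale so that $X_{ii}=1$ and $U_{ii}=M'_{ii}\in[1-\eta,1+\eta]$. Then

$$U_{pk}>0\implies M_{pk}>0,\qquad X_{kp}>0\implies M_{kp}>0.\tag{6}$$

Let $a$ and $x$ be the restrictions of $U$ and $X$ to the edges. We check the four conditions in (4).

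- For an edge $i\to j$, (6) leaves only two summands, so $M'_{ij}=a_{ij}+U_{ii}x_{ij}$. Hence $|a_{ij}+x_{ij}-1|\leqslant C\eta$.
- For a top node $i$ and a bottom node $j$, we have $(ax)_{ij}\leqslant M'_{ij}\leqslant H_{ij}+\eta$.
- Let $\gamma=\{i\to j,\ i\to j'\}$ be a tail pair. Its column of $G$ vanishes below the layer of $j$, so (6) gives $M'_{j\gamma}=U_{jj}X_{j\gamma}$. Hence $X_{j\gamma}\geqslant(1-\eta)/(1+\eta)$, and the same holds for $j'$. Since $a_{ij}X_{j\gamma}+a_{ij'}X_{j'\gamma}\leqslant M'_{i\gamma}\leqslant1+\eta$, we obtain $a_{ij}+a_{ij'}\leqslant1+C\eta$.
- Let $\rho=\{i\to j,\ i'\to j\}$ be a head pair. Its row of $R$ vanishes above the layer of $i$, so $U_{\rho i}=M'_{\rho i}\geqslant1-\eta$, and the same holds for $i'$. Since $U_{\rho i}x_{ij}+U_{\rho i'}x_{i'j}\leqslant M'_{\rho j}\leqslant1+\eta$, we obtain $x_{ij}+x_{i'j}\leqslant1+C\eta$.

Thus (4) holds up to errors $C\eta$, and Steps 1 and 2 give (d). ∎

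Now let $M$ be any nonnegative $n\times m$ matrix of rank $r$ whose first $r$ rows are linearly independent. Put $\ell=6n+2r+1$ and $K=\ell+r$. Let $e_1,\dots,e_\ell$ be the unit row vectors of $\mathbb R^\ell$, with $e_{\ell+1}=e_1$. Define the $K\times(m+\ell)$ matrix $Q(M)$ by its rows:

- the *cycle rows* $(y_j,\ e_j+e_{j+1})$ for $1\leqslant j\leqslant\ell$, where $y_{6i-5}=y_{6i-2}=M_{i\bullet}$ for $1\leqslant i\leqslant n$, and every other $y_j$ is zero;
- the *pendant rows* $(M_{i\bullet},\ e_{6n+i})$ for $1\leqslant i\leqslant r$.

We call the first $m$ coordinates of a row its *label*, and the last $\ell$ coordinates *vertices*. A row *touches* the vertices at which it is positive. Each vertex is touched by at most one row with a nonzero label.

**Lemma 3.** *Let $Q=Q(M)$.*

*(a) The matrix $Q$ has rank $K$.*

*(b) If $M=UX$ with nonnegative factors and inner dimension $r$, then $Q=B\operatorname{diag}(X,\mathbb I_\ell)$ for a nonnegative $B$ whose last $\ell$ columns are those of $Q$.*

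*(c) Let $Q'$ have the same support as $Q$, and suppose that the labels of its pendant rows are linearly independent. Let $Q'=BZ$, where $B$ is $K\times K$, both factors are nonnegative, and $B$ is not monomial. Then the rows of $Z$ include a positive multiple of every $(0,e_j)$. Moreover, $Z$ has at most $r$ nonzero rows of the form $(z,0)$, and the label of each cycle row of $Q'$ is a nonnegative combination of these vectors $z$.*

*Proof.* (a) Take a vanishing combination of the rows, with coefficients $\xi_j$ on the cycle rows and $\zeta_i$ on the pendant rows. The vertices $2,\dots,6n$ force $\xi_j=-\xi_{j-1}$ in that range. Thus $\xi_{6i-2}=-\xi_{6i-5}$, and the labels of the cycle rows cancel. It follows that $\sum_i\zeta_iM_{i\bullet}=0$, so $\zeta=0$. Then $\xi$ alternates in sign around a cycle of odd length, so $\xi=0$.

(b) Obtain $B$ from $Q$ by replacing each label $M_{i\bullet}$ by $U_{i\bullet}$, and each remaining label by $0\in\mathbb R^r$.

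(c) Call the nonzero rows of $Z$ *generators*. Row $i$ of $Q'$ *uses* generator $k$ if $B_{ik}>0$. In that case the support of the generator lies in the support of the row. A generator is a *label generator* if it touches no vertex, a *vertex generator* if it is a multiple of some $(0,e_j)$, and *private* otherwise.

A private generator either touches at least two vertices, or touches one vertex and has a nonzero label. In both cases at most one row can use it.

Let $F$ be the set of rows that use no private generator. There are at least $K-|F|$ private generators, so

$$\#\{\text{vertex generators}\}+\#\{\text{label generators}\}\leqslant|F|.\tag{7}$$

If $F$ were empty, all $K$ rows of $Z$ would be private, one for each row of $Q'$, and $B$ would be monomial. So $F$ is nonempty. Let it contain $f_1$ cycle rows and $f_2$ pendant rows.

Each vertex touched by $F$ needs its own vertex generator. The independence of the pendant labels requires at least $f_2$ label generators. If $f_1<\ell$, then $F$ touches at least $f_1+1$ vertices: a nonempty proper set of edges of a cycle has more endpoints than edges, and when $f_1=0$ a pendant row touches a vertex. This contradicts (7).

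Hence $F$ contains every cycle row, and all $\ell$ vertex generators are present. At most $K-\ell=r$ label generators remain, and they generate the labels of the cycle rows. ∎

Given a system $\Sigma$, let $M$ be as in Lemma 2 and let $Q=Q(M)$. Let $W_\Sigma$ be $Q$ with its columns normalized, let $A$ be as in Definition 2, and put $P_\Sigma=AW_\Sigma$. The row and column sums of $Q$ are at most an absolute integer constant, which we take as $s$. Also $D=m+\ell>K$. The model is therefore sparse when $\Sigma$ has integer right-hand sides.

**Lemma 4.** *If $\Sigma$ has no solution, then $(A,W_\Sigma)$ is identified. If $\Sigma$ has a solution, then $P_\Sigma$ has a factorization with leakage at least $1/6$.*

*Proof.* Suppose that the model is not identified. By Lemma 1, $Q=BZ$ with $B$ not monomial. By Lemma 3(c), $M$ has nonnegative rank at most $r$. Lemma 2(d) with $\eta=0$ then gives a solution of $\Sigma$.

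Suppose that $\Sigma$ has a solution. Take $B$ from Lemmas 2(c) and 3(b), and normalize its columns to obtain $\bar B$. By Lemma 1, $A'=A\bar B$ is the first factor of a factorization of $P_\Sigma$.

Each row of $Q$ corresponds to two words. Each of the last $\ell$ columns of $B$ consists of two or three ones and otherwise zeros, so the corresponding topic of $A'$ is uniform on four or six words. A word belonging to a cycle row therefore has probability at least $1/6$ in two different topics. Only $2r<K$ words belong to pendant rows. Any choice of $K$ candidate anchors thus includes a word from a cycle row, and $\operatorname{leak}(A')\geqslant1/6$. ∎

We also verify the bound in Remark 5. Suppose that a combination $(\xi,\zeta)$ of the rows of $Q$ has all entries at most $\rho$ in absolute value. The argument for Lemma 3(a) gives $|\xi_{6i-2}+\xi_{6i-5}|\leqslant3\rho$. Since $M$ and $L^{-1}$ have bounded absolute column sums, $|\zeta_i|\leqslant C\rho$. Going around the odd cycle then gives $|\xi_j|\leqslant CK\rho$. Hence the smallest singular values of $Q$ and $W_\Sigma$ are at least $cK^{-3/2}$.

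**Proof of Theorem 1.** By Lemma 1, a model with anchor words fails to be identified if and only if $W=BW'$ for column-stochastic $B$ and $W'$ such that some entry of $B$ lies strictly between zero and one. The problem is therefore in $\forall\mathbb R$.

Abrahamsen, Adamaszek & Miltzow (2022) prove that the following problem, called ETR-INV, is $\exists\mathbb R$-complete: decide whether a list of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution with all variables in $[1/2,2]$. Substitute $u_i=x_i/2\in[0,1]$. With integer multiples read as repeated terms, the constraints become:

| Constraint | Inequalities |
|---|---|
| $x_i\geqslant1/2$ | $4\bar u_i\leqslant3$ |
| $x_i=1$ | $2u_i\leqslant1,\quad 2\bar u_i\leqslant1$ |
| $x_i+x_j=x_k$ | $u_i+u_j+\bar u_k\leqslant1,\quad \bar u_i+\bar u_j+u_k\leqslant2$ |
| $x_ix_j=1$ | $4u_iu_j\leqslant1,\quad 4\bar u_i+4u_i\bar u_j\leqslant3$ |

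To bound the number of occurrences, give each constraint its own copy of each of its variables. Force the copies of a variable to agree by a cycle of inequalities $u+\bar u'\leqslant1$. The result is a system $\Sigma$ with integer right-hand sides that is solvable if and only if the ETR-INV instance is. The sparse model $(A,W_\Sigma)$ is computable in polynomial time, and Lemma 4 completes the reduction. ∎

**Proof of Corollary 1.** Membership in the two classes follows by quantifying over the entries of the factors. With $\Sigma$ as above, parts (c) and (d) of Lemma 2 prove (a).

For (b), let $Q=Q(M)$, and reorder its columns so that the first $K$ are independent. Apply the cycle construction a second time, now to $Q^\top$, and call the result $Q_2$. The matrix $Q^\top$ has $K$ columns and rank $K$. Hence $Q_2$ is square, invertible and not monomial.

Suppose that $Q_2=B_2Z_2$ with neither factor monomial. Apply Lemma 3(c), noting that generating the rows of $Q^\top$ takes at least $K$ label generators. Up to the order and scale of its rows, $Z_2=\operatorname{diag}(X,\mathbb I)$, where $X$ is $K\times K$ and $Q^\top=UX$ for some $U\geqslant0$. Then $Q=X^\top U^\top$ with $X^\top$ not monomial.

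Conversely, by Lemma 3(b), any such factorization of $Q$ gives a factorization of $Q_2$ with two non-monomial factors. So $Q_2$ is prime if and only if $Q$ is left-prime. By Lemmas 1 and 4, this holds if and only if $\Sigma$ has no solution. ∎

### A.2 Proof of Theorem 2

An approximate factorization need not respect the zeros of $W$. The next lemma restores them, with a loss that does not depend on $K$.

**Lemma 5.** *Let $(A,W)$ be sparse, let $0<\theta<1/(6s)$, and suppose that $g_{1/6}(AW)\leqslant\theta^2$. Then there are $B\in[0,1]^{K\times K}$ and $Z\in[0,1]^{K\times D}$ such that:*

*(a) the support of $BZ$ lies in that of $W$, and $\|BZ-W\|_{\max}\leqslant(2s+3)\theta$;*

*(b) each column of $B$ and each row of $Z$ has at most $s$ nonzero entries;*

*(c) $B$ has a zero column, or has two entries of size at least $1/(6s)$ in the same row or column.*

*Proof.* Let $(A',W')$ attain the margin, and let $\widetilde B$ be the sum of the upper and lower halves of $A'$. Then $\widetilde B$ is column-stochastic and $\|\widetilde BW'-W\|_{\max}\leqslant2\theta^2$. Let $S_d$ be the support of $W_{\bullet d}$, and put $o_{kd}=\sum_{i\notin S_d}\widetilde B_{ik}$. Since $|S_d|\leqslant s$, column $d$ of $\widetilde BW'$ has mass at least $1-2s\theta^2$ on $S_d$. Therefore

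$$\sum_ko_{kd}W'_{kd}\leqslant2s\theta^2.\tag{8}$$

Obtain $Z$ from $W'$ by setting entry $(k,d)$ to zero whenever $o_{kd}>\theta$. By (8), each column loses mass at most $2s\theta$. Obtain $B$ from $\widetilde B$ by setting to zero all entries that are at most $\theta$, and all columns $k$ for which $Z_{k\bullet}=0$.

If $B_{ik}Z_{kd}>0$, then $\widetilde B_{ik}>\theta\geqslant o_{kd}$, so $i\in S_d$. Each entry of $BZ-W$ is at most $2\theta^2+2s\theta+\theta$ in absolute value. This proves (a).

If $Z_{kd}>0$, then column $k$ of $\widetilde B$ has an entry in $S_d$ of size at least $(1-\theta)/s>1/(6s)$, and this entry survives in $B$. So column $k$ of $B$ and row $k$ of $Z$ are both zero or both nonzero. Part (b) now follows from the support inclusion in (a).

Suppose that (c) fails. Each column $k$ of $B$ then has exactly one entry of size at least $1/(6s)$, in a row $i(k)$, and these rows are distinct. Choose $d$ with $Z_{kd}>0$. The other entries in column $k$ of $\widetilde B$ sum to at most $\theta+(s-1)/(6s)<1/6$. Taking a word of row $i(k)$ as the candidate anchor of topic $k$ gives $\operatorname{leak}(A')<1/6$, a contradiction. ∎

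**Proof of Theorem 2(a).** We use the following special case of the main theorem of Jeronimo, Perrucci & Tsigaridas (2013). Let a polynomial of degree at most four be positive on a compact box in $\mathbb R^p$, $p\geqslant2$, described by $2p$ linear inequalities. Suppose that the coefficients of the polynomial and of the inequalities are integers of absolute value at most $h$. Then the minimum of the polynomial on the box is at least

$$\big(16\cdot4^p\max\{h,6p\}\big)^{-p8^p}.\tag{9}$$

Let $g=g_{1/6}(AW)$, which is positive by Proposition 1. We claim that $g\geqslant2^{-2^{CK}}$. We may assume that $\theta=\sqrt g<1/(6s)$, and take $B$ and $Z$ from Lemma 5.

Consider all pairs $(B',Z')$ with entries in $[0,1]$ that vanish wherever $(B,Z)$ does. If $B$ has no zero column, also require the two entries in Lemma 5(c) to be at least $1/(6s)$. These pairs form a box of dimension $p\leqslant2sK$, and we add dummy variables if $p<2$.

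No $B'$ in the box is monomial, and $W$ is left-prime. The polynomial $(s!)^2\|B'Z'-W\|_F^2$ is therefore positive on the box. It has degree at most four and integer coefficients of size at most $CK$. By (9), its minimum is at least $2^{-2^{CK}}$. By Lemma 5(a), its value at $(B,Z)$ is at most $CKg$. This proves the claim. Proposition 1(a) finishes the proof, since $VD\leqslant2sK^2$. ∎

**Proof of Theorem 2(b).** We use the standard device of repeated squaring. For $t\in[0,1]$, let $\Sigma_t$ be the system

$$2\bar u_0\leqslant1,\qquad u_ju_j+\bar u_{j+1}\leqslant1\quad(0\leqslant j<J),\qquad u_J\leqslant t.$$

The first two groups say that $u_0\geqslant1/2$ and $u_{j+1}\geqslant u_j^2$. So $\Sigma_t$ is solvable exactly when $t\geqslant t_J\equiv2^{-2^J}$. The associated models have dimensions that do not depend on $t$, and have at most $CJ$ topics.

By Lemma 4, the sparse model built from $\Sigma_0$ is identified, while $P_{\Sigma_{t_J}}$ has a factorization in $\mathbf H(1/6)$. Every column of $Q$ sums to at least one. By Lemma 2(b), corresponding columns of the two population matrices are thus within $Ct_J$ in total variation.

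Coupling the two corpora word by word, the distributions of $Y$ are within $Ct_J\sum_dN_d$ in total variation. A valid test therefore rejects at the identified model with probability at most $\alpha+Ct_J\sum_dN_d$. Take $J$ to be a sufficiently small constant multiple of $k$, and absorb $C$ by decreasing $c$. ∎

### A.3 Proof of Theorem 3

For any fixed $c_0$, part (a) follows from Proposition 1(a) and $VD\leqslant2sK^2$.

For (b), we use the theorem of Tovey (1984): satisfiability is NP-complete for formulas with three literals per clause in which each variable occurs at most four times. Given such a formula, form a system $\Sigma$ as follows. For each variable, include $u_j\bar u_j\leqslant0$. For each clause, require the negations of its three literals to sum to at most $2$.

A satisfying assignment solves $\Sigma$. Conversely, in an $\varepsilon$-solution every $u_j$ is within $2\varepsilon$ of $0$ or $1$. If rounding violated a clause, its inequality would give $3-6\varepsilon\leqslant2+\varepsilon$. An $\varepsilon$-solution with $\varepsilon<1/7$ therefore yields a satisfying assignment.

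If the formula is satisfiable, Lemma 4 shows that $P_\Sigma$ has a factorization in $\mathbf H(1/6)$.

Suppose that the formula is unsatisfiable. Then $(A,W_\Sigma)$ is identified by Lemma 4. We claim that its margin exceeds $\theta^2$, for a sufficiently small absolute constant $\theta$.

Otherwise, take $B$ and $Z$ from Lemma 5. Multiply the columns of $Z$ by the column sums of $Q$ to obtain $Z'$, and put $Q'=BZ'$. The support of $Q'$ lies in that of $Q$, and

$$\|Q'-Q\|_{\max}\leqslant\eta\equiv s(2s+3)\theta .$$

Since $Q$ is an integer matrix, the two supports coincide once $\eta\leqslant1/2$. The labels of the pendant rows of $Q'$ then contain a triangular block with positive diagonal, so they are independent. By Lemma 5(c), $B$ is not monomial.

Let $M'$ consist of the labels of the cycle rows $1,7,\dots,6n-5$ of $Q'$. By Lemma 3(c), $M'$ has nonnegative rank at most $r$. It has the support of $M$ and is within $\eta$ of $M$. Lemma 2(d) gives a $C\eta$-solution of $\Sigma$, which is impossible when $\theta$ is small enough that $C\eta<1/7$. This proves the claim. With $c_0=\theta^2$, the model belongs to $\mathcal G(c_0)$.

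Now suppose that a test as in (b) exists. Given a formula, construct $P_\Sigma$, draw a corpus from (1) with $K^b$ words per document, and run the test. This takes polynomial time, and the rational probabilities can be sampled with negligible error. The test rejects with probability at most $\alpha$ if the formula is satisfiable, and at least $\alpha+\beta$ if it is not. Formulas for which $K$ is too small have bounded size and can be solved directly. A constant number of independent repetitions decides satisfiability with error probability below $1/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
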